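# The Cost of Batching: Sharp Power Limits for Monotone Batch BH Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Online batch testing applies the Benjamini–Hochberg (BH) method, or Storey's variant, to successive batches of hypotheses at levels chosen from the past. Zrnic, Jiang, Ramdas and Jordan proved false discovery rate (FDR) control for three families of such rules and asked how power depends on the batch size. Two families require independence and monotonicity. The third allows positive dependence (PRDS) within batches.

We answer their question for the rules covered by these guarantees, with monotonicity required almost everywhere. Consider the sparse Gaussian model with $N$ hypotheses, non-null fraction $N^{-\beta}$, means $\sqrt{2r\log N}$ and batch size $N^b$, where $0<\beta,b<1$. In each family, power can tend to one if
$$r>\min(\beta,b)+\min(\beta,1-b),$$
and must tend to zero if the inequality is reversed. Offline and fully online methods need only $r>\beta$, so intermediate batch sizes are worse than both extremes.

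Under PRDS, the limit extends beyond these families. Below the same threshold, every monotone batch BH rule with FDR at most $\alpha$ under PRDS has power at most $\alpha+o(1)$. When $b>1-\beta$, this holds without monotonicity. Two constructions show that the loss can be avoided under independence, and by a non-monotone rule under PRDS when $b<1-\beta$.

## 1 Introduction

Suppose that hypotheses arrive in groups, and that each group must be decided before the next is seen. A convenient way to control the FDR is to run the BH method [2] on each group and adjust only its level. Zrnic et al. [16] developed this approach. Their families $\mathrm{Batch}_{\mathrm{BH}}$, $\mathrm{Batch}_{\text{St-BH}}$ and $\mathrm{Batch}^{\mathrm{PRDS}}_{\mathrm{BH}}$ allow any choice of levels that keeps an estimate of the false discovery proportion (FDP) below $\alpha$.

These families contain offline methods when there is one batch, and online methods when batches have size one. One might therefore expect their power to lie between the two. However, the guarantees for the first two families require the rule to be *monotone*. The authors observed that monotonicity costs power, and used heuristic rules in their experiments. This leaves open whether a better monotone rule could recover the loss. They also posed the problem of relating power to batch size.

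We show that no monotone rule in these families recovers the loss in sparse problems. With $t$ batches of size $n$ and a fraction $\pi$ of non-nulls, the best such rule behaves, up to logarithmic factors, like a test with $p$-value threshold
$$\Big(\pi+\frac1n\Big)\Big(\pi+\frac1t\Big).$$
This is of order $\pi+1/(nt)$ when $n=1$ or $t=1$, but of order $\pi^2$ when both are large.

In the sparse Gaussian model, the resulting boundary for the signal strength $r$ is
$$r^*=\min(\beta,b)+\min(\beta,1-b).$$
Offline BH and the online LORD algorithm attain the smaller boundary $\beta$ [1, 6]. We also determine when the gap is caused by the particular FDP estimates, and when it is forced by running BH on each batch.

**Table 1.** Boundaries in the sparse Gaussian model, for $0<\beta,b<1$. Above the boundary, some rule in the class has power tending to one. Below it, every rule has power at most $\alpha+o(1)$, and $o(1)$ in the first row.

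| Class of rules | Boundary |
|---|---|
| Monotone $\mathrm{Batch}_{\mathrm{BH}}$; monotone $\mathrm{Batch}_{\text{St-BH}}$ with fixed $\lambda$; all $\mathrm{Batch}^{\mathrm{PRDS}}_{\mathrm{BH}}$ | $r^*$ |
| All monotone BH rules valid under PRDS | $r^*$ |
| All BH rules valid under PRDS, when $b>1-\beta$ | $r^*$ |
| All BH rules valid under PRDS, when $b<1-\beta$ | $\beta$ |
| All monotone BH rules valid under independence | $\beta$ |

### 1.1 Outline

Section 2 gives definitions and the idea behind the lower bounds. Section 3 states finite-sample limits, and Section 4 gives the sharp boundary for the three families. Section 5 treats general rules under positive dependence. Section 6 constructs rules that attain $\beta$, and Section 7 discusses the scope of the results. The Appendix reviews related work and contains all proofs.

## 2 Preliminaries

Batches $\mathbf P_1,\mathbf P_2,\dots$ each contain $n$ $p$-values, and $N=nt$ is the number of hypotheses up to time $t$. At level $a$, BH rejects the $R(p;a)$ smallest entries of a batch $p$, where
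$$R(p;a)=\max\{k\le n: p_{(k)}\le ak/n\},\qquad \max\emptyset=0.$$
Storey-BH [14], with parameter $\lambda\in(0,1)$, is BH at level $a/\hat\pi_0$, where $\hat\pi_0=(1+\#\{i:p_i>\lambda\})/(n(1-\lambda))$. Both rejection counts are non-decreasing in $a$ and non-increasing in $p$.

A *rule* chooses a level $\alpha_s\ge0$ as a measurable function of $\mathbf P_1,\dots,\mathbf P_{s-1}$ and an independent random seed. A *BH rule* then applies BH to $\mathbf P_s$ at that level. Rules may depend on $n$, $t$ and the parameters of the model.

Let $R_s$ be the number of rejections in batch $s$, and put $S_t=\sum_{s\le t}R_s$. Up to time $t$, let $V$ and $D$ count the false and true discoveries, and let $M$ count the non-nulls. Then
$$\mathrm{FDP}(t)=\frac{V}{S_t\vee1},\qquad \mathrm{FDR}(t)=\mathbb E[\mathrm{FDP}(t)],\qquad \mathrm{Power}(t)=\mathbb E\Big[\frac{D}{M\vee 1}\Big].$$

Let $R_s^+$ be the largest rejection count obtainable in batch $s$ by setting one $p$-value to zero.

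**Definition 1** ([16])**.** The three families consist of the rules that satisfy the following constraints for all $t$:
$$
\begin{aligned}
\mathrm{Batch}_{\mathrm{BH}}:&\quad \sum_{s\le t}\alpha_s\frac{R_s^+}{R_s^++S_t-R_s}\le\alpha,\\
\mathrm{Batch}_{\text{St-BH}}:&\quad \sum_{s\le t}\alpha_s\frac{R_s^+\,\mathbf 1\{\max_iP_{s,i}>\lambda\}}{R_s^++S_t-R_s}\le\alpha,\\
\mathrm{Batch}^{\mathrm{PRDS}}_{\mathrm{BH}}:&\quad \sum_{s\le t}\alpha_s\frac{n}{n+S_{t\wedge(s-1)}}\le\alpha.
\end{aligned}
$$
The second family applies Storey-BH, and the others apply BH. We need the constraints only for Lebesgue-almost every input, for each seed.

**Definition 2.** A rule is *monotone* if, for each $t$ and each seed, $S_t$ is coordinatewise non-increasing on a subset of $[0,1]^{N}$ of full Lebesgue measure.

The condition in [16] is that lowering one $p$-value does not reduce the number of rejections in later batches. It implies Definition 2, even if it is assumed only for almost every pair of inputs that differ in one entry (Appendix B).

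Null $p$-values are always super-uniform. A batch is *PRDS* if $x\mapsto\mathbb P\{\mathbf P_s\in\mathcal D\mid P_{s,i}\le x\}$ is non-decreasing for every null $i$ and every non-decreasing set $\mathcal D$.

**Definition 3.** A rule is *valid under PRDS* if $\mathrm{FDR}(t)\le\alpha$ for all $t$ whenever the batches are independent and each is PRDS. It is *valid under independence* if the same holds whenever the null $p$-values are independent of each other and of the non-nulls.

Every $\mathrm{Batch}^{\mathrm{PRDS}}_{\mathrm{BH}}$ rule is valid under PRDS [16, Theorem 3].

We always evaluate power on independent data. In the *two-groups model*, each hypothesis is independently non-null with probability $\pi$. Null $p$-values are uniform. Non-null $p$-values have a concave distribution function $F$ with a density. The marginal distribution function is $G(u)=(1-\pi)u+\pi F(u)$, extended by $G(u)=1$ for $u>1$.

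The *sparse Gaussian model* is the case $N\to\infty$ with
$$\pi=N^{-\beta},\qquad F(u)=\Phi\big(\Phi^{-1}(u)+\sqrt{2r\log N}\big),\qquad n=N^{b+o(1)},$$
where $\alpha,\beta,b\in(0,1)$ and $r>0$ are fixed. For fixed $q>0$, the Gaussian tail estimate gives
$$F(N^{-q+o(1)})\to\begin{cases}1,&q<r,\\0,&q>r.\end{cases}\tag{1}$$
We also have
$$(\pi+1/n)(\pi+1/t)=N^{-r^*+o(1)},\qquad r^*>\beta.\tag{2}$$

### 2.1 Lower Bounds via Smaller $p$-Values

On typical data, $R_s^+$ is close to $R_s+1$. A three-point example in [16] shows that it can equal $n$. Such inputs may be rare, but one of them lies *below every input*: move each unrejected $p$-value down until it is just above its BH critical value. The rejection count is unchanged, yet one more zero now causes the whole batch to be rejected.

On the lowered input, the rule must budget for $R_s^+=n$. By monotonicity, it cannot make more discoveries on the original input. Our PRDS bound uses a different lowering, in which all the nulls of a batch occasionally shrink together.

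## 3 Power Limits for Monotone $\mathrm{Batch}_{\mathrm{BH}}$

Our first result says that a monotone rule makes no more discoveries than some rule that is charged $n$ in place of $R_s^+$.

**Theorem 1.** *Let the $p$-values have a joint density. Consider a monotone $\mathrm{Batch}_{\mathrm{BH}}$ rule or any $\mathrm{Batch}^{\mathrm{PRDS}}_{\mathrm{BH}}$ rule. There is a randomized BH rule, with levels $a_s$, counts $\tilde R_s=R(\mathbf P_s;a_s)$ and totals $\tilde S_t$, such that almost surely*
$$S_t\le\tilde S_t\qquad\text{and}\qquad\sum_{s\le t}a_s\frac{n}{n+\tilde S_t-\tilde R_s}\le\alpha.\tag{3}$$

This gives explicit limits on the number of discoveries.

**Theorem 2.** *In the two-groups model, let $H=\sup_{0<u\le1}G(u)^2/u$. Every rule in Theorem 1 satisfies (a) and (b).*

*(a) If $\alpha\le0.1$, then*
$$\frac{\mathbb E S_t}{N}\le\frac32\,G\Big(7\alpha\Big(\pi+\frac1n\Big)\Big(\pi+\frac1t\Big)\Big).$$

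*(b) If $\alpha H<1$, then*
$$\frac{\mathbb E S_t}{N}\le\frac{\alpha H/t+2/\sqrt n}{1-\alpha H}.$$

*(c) Conversely, fix a model with $0<\pi\le1/4$, $\alpha\le1/4$ and $\alpha H>1$. If $t\to\infty$ and $n/\log t\to\infty$, some monotone $\mathrm{Batch}_{\mathrm{BH}}$ rule has power bounded away from zero.*

For example, take $\alpha=0.05$, $\pi=0.04$ and one-sided Gaussian alternatives with mean $3$. These parameters appear in the simulations of [16]. By Cauchy–Schwarz,
$$H\le\int_0^1G'(u)^2\,du=1+\pi^2(e^9-1)<14.$$
Thus the power of *every* monotone $\mathrm{Batch}_{\mathrm{BH}}$ rule tends to zero as $n,t\to\infty$. The limiting power of offline BH is $F(u)$ at the positive solution of $u=\alpha G(u)$ [9], which here is about $0.46$.

## 4 Batch Size versus Power

**Theorem 3.** *In the sparse Gaussian model, consider any one of these classes: monotone $\mathrm{Batch}_{\mathrm{BH}}$ rules, monotone $\mathrm{Batch}_{\text{St-BH}}$ rules with a fixed $\lambda$, or all $\mathrm{Batch}^{\mathrm{PRDS}}_{\mathrm{BH}}$ rules.*

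*(a) If $r<r^*$, every sequence of rules in the class has power tending to zero.*

*(b) If $r>r^*$, the class contains a rule with power tending to one, namely*
$$\alpha_s=\alpha\gamma_s\Big(1+\frac{S_{s-1}}n\Big),\qquad\gamma_s\propto\frac1{s\log^2(s+1)},\qquad\sum_{s\ge1}\gamma_s=1.\tag{4}$$

Update (4) is Algorithm 1 of [16], which was designed for positive dependence. At this scale, a monotone rule therefore gains nothing from $R_s^+$ or from Storey's adaptivity.

The boundary is symmetric under exchanging the size and number of batches. It tends to $\beta$ as $b\to0$ or $b\to1$. For $b$ between $\beta$ and $1-\beta$, it equals $\min(2\beta,1)$.

Since $r$ is proportional to the sample size per hypothesis, these batch sizes double the required sample size when $\beta\le1/2$. When $\beta\ge1/2$, they give the boundary $r=1$ of the Bonferroni correction.

## 5 Power Limits under Positive Dependence

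We now allow any choice of levels, and assume only that the rule controls the FDR.

**Theorem 4.** *In the sparse Gaussian model with $r<r^*$, consider a sequence of BH rules valid under PRDS. If the rules are monotone, or if $b>1-\beta$, then*
$$\limsup_{N\to\infty}\mathrm{Power}(t)\le\alpha.$$

The boundary is sharp, because rule (4) is monotone and valid under PRDS. The constant $\alpha$ is also sharp: use level one throughout with probability $\alpha$, and level zero otherwise.

The condition $b>1-\beta$ says that a single batch is much larger than the total number of non-nulls. In that regime, rule (4) has the best boundary among all BH rules valid under PRDS.

## 6 Rules That Avoid the Loss

The following rules show that Theorem 4 fails if PRDS is replaced by independence, or if monotonicity is dropped when $b<1-\beta$. Both use the weights $\gamma_s$ from (4).

> **Algorithm 1** (independence)
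>
> For $s=1,2,\dots$:
> 1. Set $x_s=\min\{1/2,\ \alpha\gamma_s(1+S_{s-1})/8\}$.
> 2. Run BH on $\mathbf P_s$ at level $\alpha x_s/2$.

> **Algorithm 2** (positive dependence)
>
> Input: $k\ge1$ and independent uniform variables $U_1,U_2,\dots$
>
> For $s=1,2,\dots$:
> 1. Set $x_s=\min\{1/4,\ \alpha\gamma_s(k+S_{s-1})/(2k)\}$.
> 2. If $U_s\le\alpha(n+S_{s-1})/(2n)$, run BH at level $x_s$. Otherwise use level zero.
> 3. In either case, if $R(\mathbf P_s;x_s)>k$, raise an *alarm* and use level zero on all later batches.

**Theorem 5.** *The following hold, with power evaluated in the sparse Gaussian model.*

*(a) Algorithm 1 is monotone and valid under independence. Its power tends to one if $r>\beta$.*

*(b) Algorithm 2 is valid under PRDS for every $k\ge1$. With $k=(1+n\pi)\log^2N$, its power tends to one if $r>\beta$ and $b<1-\beta$.*

*(c) If $r<\beta$, every procedure with $\mathrm{FDR}(t)\le\alpha$ in the model has power at most $\alpha+o(1)$.*

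Part (c) is a version of the known selection boundary [1]. We include its short proof to complete Table 1.

## 7 Discussion

**The heuristic rules.** The rules used in the experiments of [16] were observed to satisfy a monotonicity check on most inputs, but not all. Theorems 1–3 do not apply to such rules, and we make no claim about their FDR. Our results show that replacing them with monotone members of the same families cannot give the boundary $\beta$.

**The source of the loss.** Under independence, the obstacle is the combination of monotonicity with the estimates based on $R_s^+$. Algorithm 1 avoids it by leaving those families. Under PRDS, in the cases covered by Theorem 4, no change of levels helps. That theorem does not restrict methods that use other critical values within a batch, such as TOAD [8].

**Remaining cases.** We have not treated $r$ exactly on a boundary, or non-monotone PRDS-valid rules at $b=1-\beta$. Algorithm 2 uses randomization, and its power guarantee uses knowledge of $\pi$ and $N$. We do not know whether a deterministic rule can replace it.

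## References

1. E. Arias-Castro and S. Chen. Distribution-free multiple testing. *Electronic Journal of Statistics*, 2017.
2. Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *JRSS B*, 1995.
3. Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 2001.
4. G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2008.
5. L. Chen, R. Szechtman and M. Seri. On the adversarial robustness of Benjamini Hochberg. arXiv:2501.03402.
6. S. Chen and E. Arias-Castro. Sequential multiple testing. arXiv:1705.10190.
7. H. Finner and M. Roters. On the false discovery rate and expected type I errors. *Biometrical Journal*, 2001.
8. A. Fisher. Online control of the false discovery rate under "decision deadlines". arXiv:2110.01583.
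9. C. Genovese and L. Wasserman. Operating characteristics and extensions of the false discovery rate procedure. *JRSS B*, 2002.
10. Q. Hao, K. Zhou, F. Kong and H. Wei. A regret perspective on online multiple testing. arXiv:2605.13916.
11. P. Heesen and A. Janssen. Inequalities for the false discovery rate (FDR) under dependence. arXiv:1410.8290.
12. A. Javanmard and A. Montanari. On online control of false discovery rate. arXiv:1502.06197.
13. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
14. J. Storey, J. Taylor and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *JRSS B*, 2004.
15. W. Su. The FDR-linking theorem. arXiv:1812.08965.
16. T. Zrnic, D. Jiang, A. Ramdas and M. Jordan. The power of batching in multiple hypothesis testing. *AISTATS*, 2020. arXiv:1910.04968.

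## Appendix A. Power Bounds in Prior Work

The closest work on batches is by Fisher [8]. He proved that TOAD makes every rejection made by the PRDS algorithm of [16], and found in simulations that it usually makes more. That result compares two algorithms, whereas ours give matching bounds for whole classes of rules.

Arias-Castro and Chen [1, 6] established the boundary $\beta$ for BH and LORD, which correspond to the two extreme batch sizes. Hao et al. [10] bound the missed discoveries of fully online rules when signals follow a long run of nulls. Our limits hold on identically distributed data where online rules succeed. We are not aware of an earlier sharp boundary for the classes with boundary $r^*$ in Table 1.

Several ingredients have precedents. Lemma 1 extends the three-point example of [16], and the sensitivity of BH to perturbed $p$-values is studied in [5]. The recursion in Lemma 2 is classical [7, 11]. Both algorithms borrow the form of their levels from LOND [12] and its batch version (4). The comparison with BH on the nulls alone, used for Algorithm 1, follows an idea of Su [15].

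## Appendix B. Proof of Theorem 1

We first justify the remark after Definition 2. Lowering an entry of batch $s$ leaves earlier batches unchanged and cannot reduce $R_s$. The condition of [16] therefore makes $S_t$ non-increasing in each entry.

Suppose that this holds only for almost every pair. Average $S_t$ over a small cube centered at each input. By Fubini's theorem and continuity, the average is non-increasing in each coordinate. Letting the cube shrink shows that $S_t$ is non-increasing on its interior Lebesgue points, which have full measure.

The next lemma covers both offline methods. For BH, we put $\lambda=1$.

**Lemma 1.** *Fix a level $a>0$ and $p\in(0,1)^n$, and let $m=\#\{i:p_i\le\lambda\}$. Let $\mathcal Y(p,a)$ be the set of vectors $y$ with $0<y_i<p_i$ for all $i$ such that:*

- *$y$ and $p$ have the same number of entries above $\lambda$;*
- *$y$ and $p$ have the same rejection count;*
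- *$R^+(y)\ge m$.*

*Then $\mathcal Y(p,a)$ has positive Lebesgue measure.*

*Proof.* Assume $p_1\le\dots\le p_n$. The critical values are $\tau j$, where $\tau=a/n$ for BH and $\tau=a/(n\hat\pi_0)$ for Storey-BH. If the rejection count is $k$, then $p_j\le\tau k$ for $j\le k$, and $p_j>\tau j$ for $j>k$. Define
$$\ell_j=\max\big(\tau j\,\mathbf 1\{j>k\},\ \lambda\mathbf 1\{j>m\}\big),\qquad
v_j=\begin{cases}\min(p_j,\tau(j+1)),&k<j\le m,\\p_j,&\text{otherwise.}\end{cases}$$
Then $\ell_j<v_j$ for every $j$. We show that every $y\in\prod_j(\ell_j,v_j)$ lies in $\mathcal Y(p,a)$.

The entries of $y$ above $\lambda$ are exactly those with $j>m$, so $\tau$ is unchanged. The first $k$ entries are at most $\tau k$. For each $j>k$, all of $y_j,\dots,y_n$ exceed $\tau j$. The rejection count is therefore $k$.

If $m\le k$, then $R^+(y)\ge k\ge m$. If $m>k$, set $y_m$ to zero. This leaves $\tau$ unchanged and makes the first $m$ entries at most $\tau m$. Hence $R^+(y)\ge m$. ∎

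*Proof of Theorem 1.* For a $\mathrm{Batch}^{\mathrm{PRDS}}_{\mathrm{BH}}$ rule, take $a_s=\alpha_s$ and use $S_t-R_s\ge S_{s-1}$.

For a monotone $\mathrm{Batch}_{\mathrm{BH}}$ rule, construct a second stream $\mathbf Q$ recursively. Let $a_s$ be the level that the rule assigns after seeing $\mathbf Q_1,\dots,\mathbf Q_{s-1}$, with the same seed. Draw $\mathbf Q_s$ uniformly from $\mathcal Y(\mathbf P_s,a_s)$. If $a_s=0$, draw it uniformly from the box below $\mathbf P_s$.

The level $a_s$ depends only on $\mathbf P_1,\dots,\mathbf P_{s-1}$ and independent randomization. On $\mathbf Q$, the original rule makes $R(\mathbf Q_s;a_s)=\tilde R_s$ rejections in batch $s$, and it has $R_s^+=n$ whenever $a_s>0$.

Given the seed, both streams have densities. They therefore almost surely avoid the exceptional sets in Definitions 1 and 2. Since $\mathbf Q\le\mathbf P$, monotonicity gives $S_t\le\tilde S_t$. The constraint of Definition 1, evaluated on $\mathbf Q$, gives the second part of (3). ∎

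## Appendix C. Proof of Theorem 2

**Lemma 2.** *In the two-groups model, for $0\le a<1$,*
$$\mathbb E R(\mathbf P_s;a)\le\frac{n\pi}{1-a}+\frac a{(1-a)^2},\qquad
\mathbb E R(\mathbf P_s;a)\le n\,G\Big(\frac{a(\pi+1/n)}{(1-a)^2}\Big).$$

*Proof.* Let $R^{(i)}$ be the rejection count after entry $i$ is set to zero. BH rejects entry $i$ if and only if $p_i\le aR^{(i)}/n$, and $R^{(i)}$ does not depend on $p_i$.

Let $f(z)$ be the expected count when $z$ entries are zero and the rest are independent uniforms. Then $f(n)=n$, and for $z<n$,
$$f(z)=z+(n-z)\frac an f(z+1)\le z+af(z+1).$$
Backward induction gives $f(z)\le z/(1-a)+a/(1-a)^2$. Setting all non-null $p$-values to zero proves the first bound.

The same argument gives
$$\mathbb E R^{(1)}\le\frac{1+n\pi}{1-a}+\frac a{(1-a)^2}\le\frac{1+n\pi}{(1-a)^2}.$$
Since $\mathbb E R(\mathbf P_s;a)=n\,\mathbb E\,G(aR^{(1)}/n)$, Jensen's inequality proves the second bound. ∎

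We will apply the lemma to random levels $a_s^*\in[0,\theta]$, where $\theta<1$ and $a_s^*$ is independent of $\mathbf P_s$. Put $K=1/(1-\theta)$ and $\bar a=t^{-1}\sum_{s\le t}\mathbb E a_s^*$. Conditioning on each level and using Jensen's inequality gives
$$\frac1N\sum_{s\le t}\mathbb E R(\mathbf P_s;a_s^*)\le\min\Big\{K\pi+\frac{K^2\bar a}n,\ \ G\big(K^2(\pi+1/n)\bar a\big)\Big\}.\tag{5}$$

Now take the rule supplied by Theorem 1, and let $\rho=\mathbb E\tilde S_t/N$. Since $0\le\tilde R_s\le n$, inequality (3) implies
$$\sum_{s\le t}a_s\le\alpha\Big(1+\frac{\tilde S_t}n\Big),\qquad\sum_{s\le t}a_s\tilde R_s\le\alpha\tilde S_t.\tag{6}$$

*Part (a).* Put $\theta=\sqrt\alpha$ and $a_s^*=a_s\mathbf 1\{a_s\le\theta\}$. By (6), batches with $a_s>\theta$ contribute at most $\theta\tilde S_t$ rejections. Hence
$$\tilde S_t\le\frac1{1-\sqrt\alpha}\sum_{s\le t}R(\mathbf P_s;a_s^*),\qquad\bar a\le\alpha(\rho+1/t).\tag{7}$$

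For $\alpha\le0.1$, we have $K\le1.5$, $K^2\le2.14$ and $K^3\alpha\le0.313$. The first bound in (5) gives
$$\rho\le2.14\,\pi+0.313(\rho+1/t),$$
so $\rho+1/t\le3.12(\pi+1/t)$. Substitute this into the second bound in (5), and use $2.14\times3.12<7$.

*Part (b).* Let $\hat G_s$ be the empirical distribution function of batch $s$, and let $\Delta_s=\sup|\hat G_s-G|$. The inequality $\mathbb P\{\Delta_s>z\}\le2e^{-2nz^2}$ [13] gives $\mathbb E\Delta_s^2\le1/n$. For $x=\tilde R_s/n$,
$$x\le\hat G_s(a_sx)\le\sqrt{Ha_sx}+\Delta_s\le\frac{Ha_s+x}2+\Delta_s.$$
This also holds when $a_sx>1$, because $H\ge1$. Thus $x\le Ha_s+2\Delta_s$. Averaging and using (6) gives $\rho\le\alpha H(\rho+1/t)+2/\sqrt n$, as required.

*Part (c).* Choose $u$ and $0<x<G(u)$ with $u<\alpha x^2$. Then $x<\pi+u<1/2$. Use level $\alpha x$ as long as every earlier batch has produced at least $xn$ rejections, and use level zero afterwards. This rule is monotone.

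Suppose that $j$ batches have used level $\alpha x$. If $j=1$, the FDP estimate is $\alpha x$. If $j\ge2$, each of these batches has $S_t-R_s\ge(j-2)xn$, so the estimate is at most
$$\frac{j\alpha x}{1+(j-2)x}\le\alpha.$$
The rule therefore belongs to $\mathrm{Batch}_{\mathrm{BH}}$.

By Hoeffding's inequality, with probability tending to one, every batch has at least $xn$ entries below $u$. Since $u<\alpha x^2$, all these entries are rejected. The power is then at least $F(u)-o(1)$, and $F(u)>0$. ∎

## Appendix D. Proof of Theorem 3

From here on, $c$ and $C$ denote positive constants that do not depend on $N$ and may change between occurrences. We use repeatedly that $M/(N\pi)\to1$ in probability.

*Part (a), for the two BH families.* By (7) and the first bound in (5),
$$\rho\le C\pi+C(\rho+1/t)/n.$$
Since $n\to\infty$, this gives $\rho=O(\pi)$. The second bound in (5), together with (2), now gives
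$$\rho\le C\,G(N^{-r^*+o(1)})\le N^{-r^*+o(1)}+C\pi F(N^{-r^*+o(1)}).$$
This is $o(\pi)$ by (1), because $r^*>\max(\beta,r)$. Thus $\mathbb E S_t=o(N\pi)$, and the power tends to zero.

*Part (a), for Storey-BH.* Construct $\mathbf Q$ as in Appendix B, using the Storey-BH case of Lemma 1. Again $S_t\le\tilde S_t$, where $\tilde R_s$ is now the Storey-BH count of $\mathbf P_s$ at level $a_s$.

Fix $\eta>0$ with $\theta=(1+\eta)\sqrt\alpha<1$, and let $m_s=\#\{i:P_{s,i}\le\lambda\}$. Let $\mathcal E$ be the event that, for all $s\le t$,
$$\lambda n/2\le m_s<n\qquad\text{and}\qquad\hat\pi_0(\mathbf P_s)\ge1/(1+\eta).$$
Since $G(\lambda)\to\lambda$, Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2te^{-cn}=o(1/N)$.

On $\mathcal E$, each $\mathbf Q_s$ with $a_s>0$ has an entry above $\lambda$ and satisfies $R^+(\mathbf Q_s)\ge\max(\tilde R_s,\lambda n/2)$. Definition 1 therefore gives
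$$\sum_{s\le t} a_s\le\alpha\Big(1+\frac{2\tilde S_t}{\lambda n}\Big),\qquad\sum_{s\le t} a_s\tilde R_s\le\alpha\tilde S_t.$$
On $\mathcal E$, we also have $\tilde R_s\le R(\mathbf P_s;(1+\eta)a_s)$.

Take $a_s^*=(1+\eta)a_s\mathbf 1\{a_s\le\sqrt\alpha\}$, which lies in $[0,\theta]$. As in (7),
$$\rho\le\frac CN\sum_{s\le t}\mathbb E R(\mathbf P_s;a_s^*)+o(1/N),\qquad\bar a\le C(\rho+1/t).$$
The preceding argument now gives $\rho=o(\pi)$. ∎

The next lemma is used for all three rules with power tending to one. Fix $0<q<r$, and put
$$u=N^{-q},\qquad L=\log^2N,\qquad a_0=\frac{2Lu}{\pi+1/n}.$$
Let $Z_s$ count the non-null $p$-values in batch $s$ that are at most $u$. By (1), $\sum_{s\le t}Z_s/M\to1$ in probability. Note also that $\gamma_s\ge c/(sL)$ for $s\le t$.

**Lemma 3.** *With probability tending to one, both statements hold for all $s\le t$.*

*(i) BH at any level at least $a_0$ rejects all the $p$-values counted by $Z_s$.*

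*(ii) $1+\sum_{j\le s}Z_j\ge(1+sn\pi)/(2L)$, including when $s=0$.*

*Proof.* For large $N$, $F(u)\ge3/4$. By Chernoff's bound, a $\mathrm{Bin}(m,\pi F(u))$ variable is then at least $m\pi/2$, except with probability at most $e^{-m\pi/24}$.

If $sn\pi\ge L$, this bound and a union bound prove (ii). If $sn\pi<L$, the right side of (ii) is at most one.

The same two cases show that every nonzero $Z_s$ is at least $(1+n\pi)/(2L)$. Then $u\le a_0Z_s/n$, which proves (i). ∎

*Part (b).* Rule (4) satisfies
$$\sum_{s\le t}\alpha_s\frac n{n+S_{s-1}}=\alpha\sum_{s\le t}\gamma_s\le\alpha.$$
The left side bounds each estimate in Definition 1, because $R_s^+\le n$ and $S_t-R_s\ge S_{s-1}$. The level is non-decreasing in $S_{s-1}$, so the rule is monotone by induction. This holds with either offline method.

Choose $r^*<q<r$ and work on the event of Lemma 3. Suppose that all $p$-values counted by $Z_1,\dots,Z_{s-1}$ have been rejected. By (ii),
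$$n+S_{s-1}\ge\frac{n+(s-1)n\pi}{2L}.$$
Consequently,
$$\alpha_s\ge\frac{c\,(1+(s-1)\pi)}{sL^2}\ge\frac{c\,(\pi+1/t)}{L^2}.$$
By (2), $\alpha_s/a_0\ge N^{q-r^*-o(1)}\to\infty$, uniformly in $s$. For Storey-BH, the effective level is at least $(1-\lambda)\alpha_s/2$, which also exceeds $a_0$ for large $N$.

Part (i) continues the induction. Hence $D\ge\sum_{s\le t}Z_s$, and the power tends to one. ∎

## Appendix E. Proof of Theorem 4

Fix $\varepsilon,h\in(0,1)$ and a starting time $J\le t$, and put $\delta=\varepsilon h$. Given a two-groups stream $\mathbf P$, independently *mark* each batch $s\ge J$ with probability $\delta$. Form $\mathbf Q$ by multiplying every null $p$-value in a marked batch by $h$.

The nulls of $\mathbf Q$ are no longer super-uniform. Nevertheless, a rule valid under PRDS must nearly control its FDR on this stream.

**Lemma 4.** *A rule valid under PRDS has $\mathrm{FDR}(t)\le\alpha/(1-\varepsilon)$ on $\mathbf Q$, with respect to the original null set.*

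*Proof.* Condition on the null set. Let $\nu_1$ be the uniform density on $(0,h)$, and define a density on $(0,1)$ by
$$\nu_0(x)=\frac{1-\varepsilon\mathbf 1\{x\le h\}}{1-\delta}.$$
Then $\nu_1$ is stochastically smaller than $\nu_0$, and
$$\delta\nu_1+(1-\delta)\nu_0=1.\tag{8}$$

Generate the batches $s\ge J$ in a second way. Independently declare each null a *decoy* with probability $\delta$. Draw the decoys from $\nu_1$. Draw the other nulls from $\nu_1$ if the batch is marked, and from $\nu_0$ otherwise. All draws are independent given the marks and the decoy set. By (8), averaging over the decoy set gives the law of $\mathbf Q$.

Now fix the decoy set and regard the decoys as non-nulls. The batches are independent. Averaging over the mark, each remaining null is uniform, again by (8).

We check PRDS for a batch $s\ge J$. Given that a remaining null equals $x$, the batch is marked with probability $w(x)=\varepsilon\mathbf 1\{x\le h\}$. The conditional probability of a non-decreasing set is therefore
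$$w(x)\phi_1(x)+(1-w(x))\phi_0(x),$$
where $\phi_1$ and $\phi_0$ correspond to marked and unmarked batches. Both functions are non-decreasing, and $\phi_1\le\phi_0$. Since $w$ is non-increasing, the displayed expression is non-decreasing. So is its average over $(0,x]$, which proves PRDS.

Let $V'$ count the rejected nulls that are not decoys. Validity gives $\mathbb E[V'/(S_t\vee1)]\le\alpha$.

Finally, condition on $\mathbf Q$, the marks and the seed. A null is a decoy with probability $\delta$ in a marked batch, and with probability $\varepsilon$ or zero elsewhere. The conditional mean of $V'$ is thus at least $(1-\varepsilon)V$, which proves the lemma. ∎

*Proof of Theorem 4.* Choose $\max(r,\beta)<q<r^*$, and set $h=N^{-q}/(\pi+1/n)$. Since $q>\beta$, we have $h\to0$. By (2), $h/(\pi+1/t)\to\infty$. For fixed $\varepsilon$, it follows that
$$\delta\to0,\qquad\delta t\to\infty,\qquad\delta/\pi\to\infty.$$
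Let $Y=\sum_{s\le t}R(\mathbf P_s;2h)$. For large $N$, Lemma 2 and (1) give
$$\mathbb EY\le N\,G(8N^{-q})=o(N\pi).\tag{9}$$

Call a batch *bold* if its level is at least $2h$. Let $M_s$ be the number of non-nulls in batch $s$. With probability tending to one, $M\le2N\pi$ and every batch contains at least $n/2$ nulls. On this event, BH rejects all the nulls in any batch of $\mathbf Q$ that is both marked and bold.

**Case 1: $b>1-\beta$.** Here $N\pi=o(n)$. Choose $J$ uniformly from $\{1,\dots,t\}$. Lemma 4 still holds after averaging over $J$.

Let $\sigma$ be the first marked batch, with $\sigma=\infty$ if there is none. It is independent of $\mathbf P$ and the seed, and
$$\mathbb P\{\sigma=s\}=\frac{1-(1-\delta)^s}t,\qquad s\le t.$$
The two streams agree before $\sigma$, so the rule uses the same level at time $\sigma$ on both. If that batch is bold, then on the event above the run on $\mathbf Q$ makes at least $n/2$ false discoveries and only $o(n)$ true ones. Its FDP at time $t$ is then $1-o(1)$.

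Let $B$ count the bold batches in the run on $\mathbf P$, and let $\alpha_s$ denote that run's levels. Lemma 4 gives
$$\frac\alpha{1-\varepsilon}+o(1)\ge\sum_{s\le t}\mathbb P\{\sigma=s\}\,\mathbb P\{\alpha_s\ge2h\}\ge\frac{\mathbb EB}t-\frac1{\delta t}.$$

On $\mathbf P$, we have $D\le Y+\sum_{s\text{ bold}}M_s$. Since $M_s$ is independent of $\alpha_s$, inequality (9) gives $\mathbb ED\le n\pi\,\mathbb EB+o(N\pi)$. The power is therefore at most $\alpha/(1-\varepsilon)+o(1)$. Let $\varepsilon\downarrow0$.

**Case 2: monotone rules.** Take $J=1$. Both streams have densities and $\mathbf Q\le\mathbf P$, so $S_t(\mathbf P)\le S_t(\mathbf Q)$ almost surely. In this case, let $B$, $D$, $V$ and boldness refer to the run on $\mathbf Q$.

The level of batch $s$ is determined by the past and the seed. Both $M_s$ and the mark of batch $s$ are independent of these. Martingale variance bounds therefore give
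$$\sum_{s\text{ bold}}M_s=n\pi B+O_P(\sqrt{N\pi}),\qquad
\#\{\text{marked bold batches}\}=\delta B+O_P(\sqrt{\delta t}).\tag{10}$$
Marked batches contain $\delta N\pi=o(N\pi)$ non-nulls in expectation. Batches that are neither marked nor bold make at most $Y$ rejections. Hence
$$D\le n\pi B+o_P(N\pi).\tag{11}$$

Fix $\zeta\in(0,1)$, and consider the event $\{S_t(\mathbf Q)\ge\zeta N\pi\}$.

- If $B\le\zeta^2t$, then (11) gives $D/S_t(\mathbf Q)\le\zeta+o_P(1)$.
- If $B>\zeta^2t$, then (10) gives $V\ge\zeta^2\delta N/4$, outside an event of vanishing probability. Since $D\le M$ and $\delta/\pi\to\infty$, we get $D/S_t(\mathbf Q)=o_P(1)$.

In both cases, the FDP is at least $1-\zeta-o_P(1)$. By monotonicity and Lemma 4,
$$\mathbb P\{S_t(\mathbf P)\ge\zeta N\pi\}\le\mathbb P\{S_t(\mathbf Q)\ge\zeta N\pi\}\le\frac\alpha{(1-\varepsilon)(1-\zeta)}+o(1).$$
The power on $\mathbf P$ is at most this probability plus $\zeta+o(1)$. Let $\varepsilon,\zeta\downarrow0$. ∎

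## Appendix F. Proof of Theorem 5

Let $V_s$ count the false discoveries in batch $s$. For the power claims in (a) and (b), use Lemma 3 with $\beta<q<r$. Then
$$a_0\le2LN^{\beta-q}\min(1,n\pi).\tag{12}$$

*Part (a).* The level is non-decreasing in $S_{s-1}$, so the rule is monotone.

Let $W_s$ be the BH count at level $x_s$ after all non-null $p$-values in batch $s$ are replaced by one. The resulting entries are independent and super-uniform given the past. By Lemma 2 with $\pi=0$ and stochastic ordering, the conditional mean of $W_s$ is at most $x_s/(1-x_s)^2\le4x_s$.

Suppose that $V_s>\alpha R_s/2$. The $V_s$ rejected nulls are then at most $\alpha x_sR_s/(2n)<x_sV_s/n$, so $V_s\le W_s$. In this case, also $S_t\ge1+S_{s-1}$. It follows that
$$\mathrm{FDP}(t)\le\frac\alpha2+\sum_{s\le t}\frac{W_s}{1+S_{s-1}}.$$
The $s$-th summand has mean at most $\alpha\gamma_s/2$, which proves validity.

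For power, repeat the induction from Theorem 3(b). Lemma 3(ii) gives
$$\alpha_s\ge\frac c{L^2}\min\Big\{1,\frac{1+(s-1)n\pi}s\Big\}\ge\frac{c\min(1,n\pi)}{L^2}.$$
By (12), this exceeds $a_0$ for large $N$. The power therefore tends to one.

*Part (b): validity.* Let $\sigma$ be the time of the alarm. Level zero almost surely makes no false discoveries, so only batches $s\le\sigma$ contribute to the FDP.

For $s<\sigma$, we have $R_s\le k$, and hence
$$\frac{V_s}{S_t\vee1}\le\frac{V_s}{R_s\vee1}\cdot\frac k{k+S_{s-1}}.$$
BH at level $a$ has FDR at most $a$ on a PRDS batch [3, 4]. Conditioning on the past bounds the mean of the right side by $\alpha\gamma_s/2$. These batches contribute at most $\alpha/2$ in total.

If $\sigma=s\le t$, the contribution of batch $s$ is at most
$$\frac n{n+S_{s-1}}\,\mathbf 1\Big\{U_s\le\frac{\alpha(n+S_{s-1})}{2n}\Big\}.$$
The pair $(\mathbf 1\{\sigma=s\},S_{s-1})$ is independent of $U_s$. The expected contribution is thus at most $(\alpha/2)\,\mathbb P\{\sigma=s\}$. Summing over $s$ proves validity.

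*Part (b): power.* We first rule out an alarm. If $R(\mathbf P_s;1/4)=j>k$, then at least $j$ entries are at most $j/(4n)$. For fixed $j$, the number of such entries is binomial, with mean at most $n\pi+j/4\le j/2$ for large $N$. Chernoff's bound gives probability at most $e^{-j/6}$. Since $k\ge L$, the sum over $j>k$ and $s\le t$ tends to zero.

Call batch $s$ *sure* if $U_s\le\alpha/2$. In the absence of an alarm, every sure batch is tested at level $x_s$. By Chernoff's bound, with probability tending to one, at least $\alpha s/8$ sure batches precede each time $s$ with $L<s\le t$.

The sure batches are selected independently of the data, so Lemma 3(ii) applies to their subsequence. For $s\le L$, we have $k\ge sn\pi$. Combining the two cases gives, with probability tending to one,
$$k+\sum_{j<s,\ j\text{ sure}}Z_j\ge\frac{\alpha sn\pi}{16L}\qquad\text{for all }s\le t.\tag{13}$$

Suppose that each earlier batch tested at level $x_j$ rejected all the $p$-values counted by $Z_j$. By (13),
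$$x_s\ge\min\Big\{\frac14,\frac{cn\pi}{L^2k}\Big\}\ge\frac{c\min(1,n\pi)}{L^3}.$$
This exceeds $a_0$ by (12), so Lemma 3(i) continues the induction.

Since $k\le2Ln$, inequality (13) also gives $S_{s-1}\ge2n/\alpha$ for $s\ge CL^2/\pi$. From then on, every batch is tested at level $x_s$. The condition $b<1-\beta$ gives $L^2/\pi=o(t)$, so the earlier batches contain a vanishing fraction of the non-nulls. The power tends to one.

*Part (c).* Choose $r<q<\beta$, and put $u=N^{-q}$. By (1), only $o_P(N\pi)$ non-null $p$-values are at most $u$.

By concavity, the non-null density above $u$ is at most $1/u$. Given the data, a $p$-value above $u$ is therefore non-null with probability at most $\pi/((1-\pi)u)=o(1)$. True discoveries above $u$ thus form a vanishing expected fraction of all discoveries.

For fixed $\zeta>0$, it follows that the FDP is $1-o_P(1)$ on $\{S_t\ge\zeta N\pi\}$. This event has probability at most $\alpha+o(1)$, so the power is at most $\alpha+\zeta+o(1)$. Let $\zeta\downarrow0$. ∎
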